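# Sum Tones, not Common Periods, Drive Mixing in Nonnegative Recurrent Networks and Grid Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

When should a recurrent network give each rhythm, or each spatial scale, its own neurons? Dorrell et al. (2025) showed that nonnegative, energy-efficient networks separate range-independent frequencies, and conjectured that two frequencies in a non-harmonic rational ratio also separate. In this work, we prove a rule for any number of frequencies in any dimension: they modularise whenever none is a sum of others. This settles the conjecture, and shows that arbitrarily many frequencies within one octave modularise, however strongly their ranges depend on one another. The rule is necessary as well as sufficient for all frequency sets with at most one independent integer relation, and for all arithmetic progressions of positive frequencies. It also governs ReLU networks of minimal recurrent weight. Finally, we apply it to grid cells. For any number of aligned hexagonal scales obeying the rule, including scales in the ratio 3/2, every optimal code splits into one module of hexagonal grid cells per scale. These results rest on two sharp inequalities for nonnegative trigonometric polynomials.

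## 1 Introduction

The entorhinal map of space comes in pieces. Each grid cell fires on a hexagonal lattice (Hafting et al., 2005), and the population divides into a few modules with different lattice spacings (Stensola et al., 2012). A linear decoder would work equally well if every cell carried every spacing, so this division needs explaining.

Dorrell et al. (2025) traced modularity to nonnegativity and energy efficiency. They showed that variables receive separate neurons when their joint range is spread widely enough, and in particular when they are range independent. This covers oscillations whose frequencies satisfy no integer relation. Oscillations with a common period are at the opposite extreme: however many there are, their joint range is a single closed curve. Simulations nevertheless showed two such oscillations modularising unless one was a harmonic of the other. This was left as a conjecture, with a proof for in-phase mixtures only. Our question is the general one: which sets of frequencies, and which sets of grids, should be kept apart?

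In this work, we show that frequencies mix only if one of them is a *sum tone* of the others, that is, a sum of them with repetitions allowed (Section 2). We identify three arithmetic patterns that force mixing, and these make the rule exact for several large families. We then carry the results to ReLU networks of minimal recurrent weight (Section 3).

Grid cells need a further argument. The three waves of a hexagonal grid sum to zero, so they gain from sharing neurons, and it is whole grids that must be kept apart. We prove that the same rule, applied to the scales, produces exactly this organisation (Section 4). Related work is discussed in Appendix A.

## 2 Modularisation in Linear Recurrent Networks

### 2.1 Preliminaries

Let $x\in\mathbb R^d$ be time or position, and let $\langle\cdot\rangle$ be the mean over $\mathbb R^d$. Fix nonzero frequencies $\Lambda=\{\omega_1,\dots,\omega_n\}\subset\mathbb R^d$, distinct up to sign, and gains $\beta_k>0$. The network must output
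$$y(x)=\big(\beta_k\cos(\omega_k\cdot x),\ \beta_k\sin(\omega_k\cdot x)\big)_{k=1}^n .$$
A *code* is a trigonometric polynomial $z:\mathbb R^d\to\mathbb R^N$, with arbitrary real frequencies, together with weights such that, for all $x$ and all displacements $\delta$,
$$z(x+\delta)=W_\delta z(x)+b_\delta,\qquad y(x)=W_{\rm out}z(x)+b_{\rm out},\qquad z(x)\ge0. \tag{1}$$
Let $W_{\rm rec}=W_{\delta_0}$ for a fixed step $\delta_0$. Following Dorrell et al. (2025), we minimise
$$\mathcal L=\langle\|z\|^2\rangle+\lambda_R\|W_{\rm out}\|_F^2+\lambda_W\|W_{\rm rec}\|_F^2, \tag{2}$$
where $\lambda_R>0$ and the number of neurons $N$ is free. They take $\lambda_W$ large enough that the code uses no frequency outside $\Lambda$. We make the same assumption throughout, in the explicit form
$$\lambda_W>\sqrt{6\lambda_R}\,\textstyle\sum_k\beta_k. \tag{3}$$
Their task reads out only the cosines. Theorem 2.1 holds for that task too (Appendix B.5).

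A neuron is *mixed* if it contains two or more frequencies. We say that $\Lambda$ *modularises* if no optimal code has a mixed neuron, and *mixes* if every optimal code has one.

### 2.2 Intuition for the Sum-Tone Rule

A *tuning curve* is a function, not identically zero, of the form
$$m+\operatorname{Re}\sum_k c_ke^{i\omega_k\cdot x}\ \ge 0 .$$
The amplitudes $|c_k|$ carry the signal, while the mean $m$ only keeps the firing rate nonnegative. We therefore define the *efficiency* of the tuning curve as
$$\eta=\frac{\sum_k|c_k|^2}{m^2}.$$
The pure tone $1+\cos(\omega\cdot x)$ has $\eta=1$, and mixing pays when it can beat this value. For example, if $\omega_1+\omega_2+\omega_3=0$, then
$$1+\tfrac23\sum_{k=1}^3\cos(\omega_k\cdot x)=\tfrac13\big|1+e^{i\omega_1\cdot x}+e^{-i\omega_2\cdot x}\big|^2 \tag{4}$$
is nonnegative and has $\eta=4/3$.

To see why some such relation is needed, take $m=1$ and write the tuning curve as $1+\operatorname{Re}G$. Positivity keeps $G$ to the right of the point $-1$, so $1/(1+G)$ can be approximated by polynomials in $G$. The powers $G^2,G^3,\dots$ contain only sum tones. If none of these lands back on $\Lambda$, they drop out of the relevant averages, and $1-\eta$ turns out to be the mean of a square.

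### 2.3 Precise Conditions for Modularising Frequencies

We call $\Lambda$ **sum-tone-free** if, after changing the signs of some members if necessary, no member is a sum of two or more members, with repetitions allowed. For positive real frequencies, it is enough that none is a nonnegative integer combination of the others. Proofs for this section are in Appendix B.

**Theorem 2.1.** *If $\Lambda$ is sum-tone-free, then for all $c\in\mathbb C^n$,*
$$\inf_x\ \operatorname{Re}\sum_kc_ke^{i\omega_k\cdot x}\ \le\ -\Big(\sum_k|c_k|^2\Big)^{1/2}, \tag{5}$$
*and the inequality is strict if two or more $c_k$ are nonzero. Consequently $\Lambda$ modularises, for all gains.*

For two frequencies, (5) says that
$$\inf_t\,[\cos t+a\cos(\omega t+\phi)]<-\sqrt{1+a^2}$$
for every non-integer $\omega>1$, every real $a\ne0$ and every phase $\phi$. This is the conjecture in Appendix D of Dorrell et al. (2025). In their geometric language, (5) says that the closed convex hull of the points $(e^{i\omega_k\cdot x})_k$ contains the unit ball of $\mathbb C^n$.

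In the other direction, three patterns force mixing.

**Theorem 2.2.** *$\Lambda$ mixes if it contains any of the following.*

1. *A* harmonic pair: $\omega'=p\omega$ *for an integer $p$ with $|p|\ge2$.*
2. *A* triad: $\omega\pm\omega'\pm\omega''=0$ *for three distinct members and some choice of signs.*
3. *A* triple alias: *three distinct elements of $\Lambda\cup(-\Lambda)$ that are congruent modulo $\mathbb Z\omega$, for some $\omega\in\Lambda$.*

Modularity therefore cannot be checked pair by pair. Every pair from $\{2,3,7\}$ modularises, yet the set mixes, because $3$, $-3$ and $7$ agree modulo $2$.

### 2.4 Families for Which the Rule Is Exact

**Corollary 2.3.** *Suppose that $\Lambda$ satisfies at most one independent integer relation, or is an arithmetic progression of positive reals, or is a geometric progression of positive reals with rational ratio. Then the following are equivalent:*

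- *$\Lambda$ modularises;*
- *$\Lambda$ is sum-tone-free;*
- *$\Lambda$ contains no harmonic pair and no triad.*

*When these fail, $\Lambda$ mixes.*

For temporal frequencies, the first family includes every point of $\mathbb R^n$ outside a countable union of subspaces of codimension two.

**Corollary 2.4 (Octave law).** *Let $U\subset\mathbb R^d\setminus\{0\}$ be convex. Every finite subset of $U$ modularises iff $U\cap2U=\emptyset$. In particular, every finite subset of an octave $[F,2F)$ modularises. The largest modularising subset of $\{1,\dots,K\}$ has exactly $\lceil K/2\rceil$ members.*

For example, the frequencies $100,101,\dots,199$ trace one closed curve in a 100-dimensional torus. They still modularise perfectly.

## 3 Modularisation in Nonlinear Recurrent Networks

A rectifying network has more options than a linear one. We show that it cannot use them when its recurrent weights are as small as possible.

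A *ReLU code* is a continuous, Bohr almost periodic function $z:\mathbb R^d\to\mathbb R^N$, with $N$ finite, together with weights such that, for all $x$,
$$z(x+\delta_0)=\operatorname{ReLU}(W_{\rm rec}z(x)+b),\qquad y(x)=W_{\rm out}z(x)+b_{\rm out}.$$

**Theorem 3.1.** *Every ReLU code has $\|W_{\rm rec}\|_F^2\ge2n$. If equality holds, it is a code in the sense of (1), with frequency set $\Lambda$. Hence the ReLU codes that minimise (2) among those of minimal recurrent weight have exactly the same activities as the optimal linear codes.*

The proof is in Appendix C. All results of Sections 2 and 4 therefore apply to these networks.

## 4 Separate or Shared Neurons for Grid Modules

We now take $d=2$, identify the plane with $\mathbb C$, and put $\zeta=e^{2\pi i/3}$. The dot still denotes the real inner product. Given wave vectors $k_1,\dots,k_M$, which we call *scales*, the task is
$$\Lambda=\{\zeta^\ell k_j:\ 1\le j\le M,\ 1\le\ell\le3\}.$$
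We assume that these $3M$ vectors are distinct up to sign, and that the three waves of each scale have equal gains. Gains may differ between scales. A *grid cell* of scale $j$ is a positive multiple of a translate of
$$1+\tfrac23\sum_{\ell=1}^3\cos(\zeta^\ell k_j\cdot x).$$

Let $\Gamma=\sum_j\mathbb Zk_j$. We call the scales *untwisted* if $\Gamma\cap\zeta\Gamma=\{0\}$. Parallel scales are always untwisted, whatever their lengths. For fixed lengths, almost every choice of orientations is also untwisted.

**Theorem 4.1.** *Suppose $\{k_1,\dots,k_M\}$ is untwisted and sum-tone-free. Then every tuning curve with frequencies in $\Lambda$ has $\eta\le4/3$, with equality only for grid cells. Consequently, in every optimal code each nonzero neuron is a grid cell of a single scale, and these cells form exactly $M$ modules.*

**Theorem 4.2.** *If $k_j\in\mathbb Z[\zeta]k_{j'}$ for some $j\ne j'$, then every optimal code has a neuron that combines different scales. If $\{k_1,\dots,k_M\}$ contains a triad, then some optimal code has such a neuron.*

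Proofs are in Appendix D. By Corollary 2.3, these theorems give an exact criterion for untwisted scales with at most one independent integer relation. In particular, two aligned grids occupy separate neurons iff neither spacing is an integer multiple of the other.

**Scale ratios.** Measured spacings of successive modules have a mean ratio near $\sqrt2$ (Stensola et al., 2012), and a decoding argument suggests $3/2$ (Stemmler et al., 2015). The two values behave differently here. Aligned grids in the ratio $3/2$ form separate modules however many there are, although their ranges are dependent. Three or more aligned grids in the exact ratio $\sqrt2$ do not, since the first and third are harmonics.

## 5 Discussion

We have shown that periodic variables can be very far from range independent and still modularise. Mixing requires a sum tone, both for single frequencies and for untwisted hexagonal grids.

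**Limitations & future work.** We do not have a necessary and sufficient condition for every frequency set: some sets with several integer relations are covered by neither Theorem 2.1 nor Theorem 2.2. For grids, the task supplies the wave vectors, so we explain how they are shared among neurons and not why they are chosen. Twisted scales are not covered in general, nor are tuning curves sharpened by higher harmonics. Like the theory we build on, ours assumes an unbounded domain, exact readout and a strong recurrent penalty. Theorem 3.1 relies on exact readout by finitely many neurons, and treats only the minimal recurrent weight.

**Mixed selectivity.** A grid cell is mixed with respect to plane waves and pure with respect to scale. Theorem 4.1 derives both properties from one cost. It suggests looking for additive relations among the frequencies whenever single neurons carry several rhythms.

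## References

Claerbout, J. F. (1992). *Earth Soundings Analysis: Processing versus Inversion*. Blackwell.

Dordek, Y., Soudry, D., Meir, R., and Derdikman, D. (2016). Extracting grid cell characteristics from place cell inputs using non-negative principal component analysis. *eLife* 5, e10094.

Dorrell, W., Latham, P. E., Behrens, T. E. J., and Whittington, J. C. R. (2023). Actionable neural representations: grid cells from minimal constraints. *ICLR*. arXiv:2209.15563.

Dorrell, W., Hsu, K., Hollingsworth, L., Lee, J. H., Wu, J., Finn, C., Latham, P. E., Behrens, T., and Whittington, J. C. R. (2025). Range, not independence, drives modularity in biologically inspired representations. *ICLR*. arXiv:2410.06232.

Dorrell, W., Latham, P. E., and Whittington, J. (2026). Convex efficient coding. arXiv:2601.10482.

Dorrell, W., and Whittington, J. C. R. (2026). If grid cells are the answer, what is the question? A review of normative grid cell theory. arXiv:2601.12424.

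Hafting, T., Fyhn, M., Molden, S., Moser, M.-B., and Moser, E. I. (2005). Microstructure of a spatial map in the entorhinal cortex. *Nature* 436, 801–806.

Kunin, D., Kymn, C. J., Acosta, F., Marchetti, G. L., and Miolane, N. (2026). A group-theoretic perspective on neural path integration. arXiv:2612.09372.

Mercer, I. (2012). On a function related to Chowla's cosine problem. arXiv:1206.5012.

Neuwirth, S. (2007). The maximum modulus of a trigonometric trinomial. arXiv:math/0703236.

Sorscher, B., Mel, G., Ganguli, S., and Ocko, S. (2019). A unified theory for the origin of grid cells through the lens of pattern formation. *NeurIPS*.

Stemmler, M., Mathis, A., and Herz, A. V. M. (2015). Connecting multiple spatial scales to decode the population activity of grid cells. *Science Advances* 1, e1500816.

Stensola, H., Stensola, T., Solstad, T., Frøland, K., Moser, M.-B., and Moser, E. I. (2012). The entorhinal grid map is discretized. *Nature* 492, 72–78.

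Whittington, J. C. R., Dorrell, W., Ganguli, S., and Behrens, T. E. J. (2023). Disentanglement with biological constraints: a theory of functional cell types. *ICLR*.

## A Related Works

**Modularity.** Whittington et al. (2023) showed that nonnegativity and energy efficiency modularise independent sources. Dorrell et al. (2025) replaced independence by a convex hull condition. The recurrent model, the strategy of reducing it to a single-neuron inequality, and the harmonic case of Theorem 2.2 are theirs. Dorrell et al. (2026) extended the convex hull condition to linearly mixed sources and tested a related condition on example pairs of grid cells. Such conditions are infinite families of inequalities. Theorems 2.1 and 4.1 prove the required inequalities for arbitrarily many range-dependent frequencies and grids.

**Grid cell modules.** Dordek et al. (2016) and Sorscher et al. (2019) observed that nonnegativity favours hexagonal triads of waves. Dorrell et al. (2023) obtained multiple modules through heuristic arguments and simulation. We borrow their use of translated copies of a tuning curve. Kunin et al. (2026) construct modular path-integrating networks from group representations. See Dorrell and Whittington (2026) for a review.

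**Trigonometric polynomials.** For integer frequencies within one octave, the non-strict form of (5) also follows from Robinson's energy-delay theorem for minimum-phase filters (see Claerbout, 1992), by comparing a polynomial with its reversal. The map $(1-w)/(1+w)$ used below is the classical Cayley transform. Lemma D.1 is closely related to the classical weighted inequalities for the cosines of a triangle's angles. Minima of cosine sums with equal amplitudes are the subject of Chowla's problem (see Mercer, 2012), and Neuwirth (2007) studies the maximum modulus of complex trinomials.

## B Theory of Nonnegative Linear Recurrent Networks

We first reduce the network problem to one about single neurons. We then prove the results of Section 2 in order.

### B.1 Reduction to Single Neurons

For a finite family of tuning curves with means $m_a$ and coefficients $c_{ak}$, put
$$\mu=\sum_am_a^2,\qquad P_k=\sum_a|c_{ak}|^2,\qquad J=\mu+\sum_k\Big(\frac{P_k}2+\frac{4\lambda_R\beta_k^2}{P_k}\Big).$$

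**Lemma B.1.** *Optimal codes exist. Each has frequency set $\Lambda$ and $\|W_{\rm rec}\|_F^2=2n$, and its nonzero neurons form a family minimising $J$. Conversely, every family minimising $J$ yields an optimal code made of scaled translates of its members.*

*Proof. Lower bound.* Suppose a code contains $n'$ nonzero frequencies, counted up to sign. The readout forces these to include $\Lambda$. By (1), the $2n'$ Fourier coefficient vectors satisfy $W_\delta u_\omega=e^{i\omega\cdot\delta}u_\omega$. For generic $\delta$ these eigenvalues are distinct, so the vectors are linearly independent. Thus $W_{\rm rec}$ has at least $2n'$ eigenvalues of modulus one, with multiplicity. The squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues, so $\|W_{\rm rec}\|_F^2\ge2n'$.

Suppose $n'=n$, and write $z=z_0+\sum_k[p_k\cos(\omega_k\cdot x)+q_k\sin(\omega_k\cdot x)]$. Then $\|p_k\|^2+\|q_k\|^2=P_k$ and $\langle\|z\|^2\rangle=\mu+\frac12\sum_kP_k$. By Cauchy–Schwarz, the two readout rows for $\omega_k$ have total squared norm at least
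$$\beta_k^2\big(\|p_k\|^{-2}+\|q_k\|^{-2}\big)\ge4\beta_k^2/P_k.$$
Hence
$$\mathcal L\ge2n\lambda_W+J. \tag{6}$$

*Attainment.* Take any family with all $P_k>0$. For each nonzero $\gamma=\omega_k\pm\omega_l$ in turn, choose $x_\gamma$ with $\gamma\cdot x_\gamma=\pi$, and replace every neuron $g(x)$ by the two neurons $g(x)/\sqrt2$ and $g(x+x_\gamma)/\sqrt2$. Each step preserves $\mu$ and all $P_k$. It multiplies $\sum_ac_{ak}c_{al}$ by $(1+e^{i(\omega_k+\omega_l)\cdot x_\gamma})/2$, and $\sum_ac_{ak}\bar c_{al}$ by $(1+e^{i(\omega_k-\omega_l)\cdot x_\gamma})/2$.

At the end, all these sums other than the $P_k$ vanish. So the vectors $p_k,q_k$ are mutually orthogonal, with $\|p_k\|^2=\|q_k\|^2=P_k/2$. Let $W_\delta$ rotate each plane $\operatorname{span}(p_k,q_k)$ and vanish on the orthogonal complement, and read out by scaled projection. This is a code with equality in (6).

*Conclusion.* A family of pure tones has $\mu=\sum_kP_k$. Optimising the $P_k$ gives
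$$J_{\rm pure}=2\sqrt{6\lambda_R}\textstyle\sum_k\beta_k.$$
By (3), the resulting code beats every code with $n'>n$. Finally, nonnegativity gives $|c_k|\le2m$, so the tuning curves of mean one form a compact set. The attainable pairs $(\mu,P)$, together with the origin, therefore form a closed convex cone. Since $J\to\infty$ as $\mu\to\infty$ or any $P_k\to0$, its minimum is attained. ∎

**Lemma B.2.** *If every mixed tuning curve has $\eta<1$, then $\Lambda$ modularises. If some tuning curve has $\eta>1$, then $\Lambda$ mixes.*

*Proof.* Unmixed tuning curves have $\eta\le1$. In the first case, a family with a mixed member has $\mu>\sum_kP_k$, and so $J>J_{\rm pure}$.

In the second case, every unmixed family has $J\ge J_{\rm pure}$. Take a small multiple of the curve with $\eta>1$, and add pure tones until each $P_k$ has the value that attains $J_{\rm pure}$. This family has $\mu<\sum_kP_k$, and so $J<J_{\rm pure}$. ∎

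### B.2 Proof of Theorem 2.1

Changing the sign of $\omega_k$ only conjugates $c_k$. So we may assume that no member of $\Lambda$ is a sum of two or more members. Then no nonempty sum of members is zero, since adding $\omega_1$ to it would express $\omega_1$ as such a sum. Put $G=\sum_kc_ke^{i\omega_k\cdot x}$. These two facts give
$$\langle G^p\rangle=0,\qquad\langle G^p|G|^2\rangle=\langle G^{p+1}\bar G\rangle=0\qquad(p\ge1).$$
Hence, for every polynomial $Q$,
$$\big\langle(1-|G|^2)\,Q(G)\big\rangle=(1-\|c\|^2)\,Q(0). \tag{7}$$

Suppose first that $\inf\operatorname{Re}G>-1$. For large real $K$, the origin and the closure of the range of $G$ lie in the open disc $|w-K|<K+1$. The Taylor series of $(1-w)/(1+w)$ about $K$ converges uniformly on compact subsets of this disc. So (7) holds for this function too. Its real part is $(1-|w|^2)/|1+w|^2$, and taking real parts gives the key identity
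$$1-\|c\|^2=\left\langle\frac{(1-|G|^2)^2}{|1+G|^2}\right\rangle. \tag{8}$$

If we only know that $\operatorname{Re}G\ge-1$, we apply (8) to $rG$ and let $r\uparrow1$. This gives
$$1-\|c\|^2\ \ge\ \frac{\langle(1-|G|^2)^2\rangle}{(1+\sum_k|c_k|)^2}\ \ge\ 0. \tag{9}$$
Suppose two or more $c_k$ are nonzero. Order their frequencies by a generic linear functional. The difference between the largest and the smallest occurs exactly once in the expansion of $|G|^2$. So $|G|^2$ is not constant, and the middle term of (9) is positive.

Thus every tuning curve has $\eta\le1$, and every mixed one has $\eta<1$. Taking $m=-\inf\operatorname{Re}G$ gives (5), and Lemma B.2 gives modularity. ∎

### B.3 Proof of Theorem 2.2

By Lemma B.2 we need a tuning curve with $\eta>1$. Write $\theta=\omega\cdot x$.

*Harmonic pair.* Since $1-\cos p\theta\le p^2(1-\cos\theta)$, the function
$$1-(1+p^{-2})\cos\theta+p^{-2}\cos p\theta=(1+p^{-2})(1-\cos\theta)-p^{-2}(1-\cos p\theta)$$
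is nonnegative. It has $\eta>1$.

*Triad.* Use (4).

*Triple alias.* We may assume that there is no harmonic pair. Then $\mathbb Z\omega$ contains only two elements of $\Lambda\cup(-\Lambda)$, so the three elements are $\gamma+p_l\omega$, with $\gamma\notin\mathbb Z\omega$ and distinct integers $p_1,p_2,p_3$. Choose a nonzero $r\in\mathbb R^3$ with $\sum_lr_l=\sum_lr_lp_l=0$. Then $q(\theta)=\sum_lr_le^{ip_l\theta}$ has a double zero at $0$, so $|q(\theta)|\le C(1-\cos\theta)$ for some $C>0$.

Let $h$ be the real or the imaginary part of $e^{i\gamma\cdot x}q(\omega\cdot x)$, chosen to be nonzero. Its frequencies lie in $\Lambda\setminus\{\omega\}$. Hence $1-\cos\theta+h/C$ is nonnegative and has $\eta>1$. ∎

### B.4 Proofs of the Corollaries

*Corollary 2.3.* By Theorems 2.1 and 2.2, it suffices to show that a set in these families with no harmonic pair and no triad is sum-tone-free.

If there is no integer relation, this is immediate. Suppose all relations are multiples of $\sum_kr_k\omega_k=0$. At least two $r_k$ are nonzero. The nonzero $|r_k|$ can be split into two groups, each with sum at least $2$, unless they are $(1,p)$ or $(1,1,1)$. These exceptions are harmonic pairs and triads. Choose signs so that one group has positive coefficients and the other negative. Every nonzero relation then has negative coefficients totalling at most $-2$. Writing a member as a sum of two or more members would give a nonzero relation whose negative coefficients total $0$ or $-1$, which is impossible.

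Let $\Lambda=\{a+kL:0\le k\le K\}$ with $a,L>0$. If $a+kL$ is a sum of $p\ge2$ members, then $a+kL=pa+k'L$ for some $0\le k'<k$. So $pa=a+(k-k')L$ lies in $\Lambda$ and is a harmonic of $a$.

For a geometric progression, write the ratio as $p/q>1$ in lowest terms. With no harmonic pair, $q\ge2$. Then $(p/q)^k$ has denominator $q^k$, while every sum of lower powers has denominator dividing $q^{k-1}$. ∎

*Corollary 2.4.* If $\omega\in U$ is a sum of $p\ge2$ members of $U$, convexity gives $\omega/p\in U$, and then $\omega/2\in U$. So $U\cap2U=\emptyset$ makes every finite subset sum-tone-free. Otherwise $U$ contains a harmonic pair.

The $\lceil K/2\rceil$ integers in $(K/2,K]$ therefore modularise. Conversely, a modularising set of $n$ positive integers contains no solution of $a+b=c$, by Theorem 2.2. Let $c\le K$ be its largest member. The other members $a$ and the numbers $c-a$ form disjoint subsets of $\{1,\dots,c-1\}$. Hence $2(n-1)\le K-1$. ∎

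### B.5 Reading Out Only Cosines

Theorem 2.1 also holds if the sines are dropped from $y$. Condition (3) excludes extra frequencies as before. Given a code with a mixed neuron, let $V_k=\operatorname{span}(p_k,q_k)$. Let $Y_k$ be the Gram matrix of the components of $p_k,q_k$ orthogonal to $V_1+\dots+V_{k-1}$. Build a new code with two pure tones per frequency, whose cosine and sine vectors have Gram matrix $Y_k$.

On $\sum_kV_k$, the old recurrent matrix is block triangular in a Gram–Schmidt basis. Its diagonal blocks serve as the new recurrent matrix, so that cost does not rise. The old readout row for $\omega_k$ vanishes on $V_1+\dots+V_{k-1}$, so its restriction serves as the new row, and that cost does not rise either. The new activity cost is $\frac32\sum_k\operatorname{tr}Y_k\le\frac32\sum_kP_k$. By the strict form of (5), this is smaller than the old one.

## C Theory of Minimal-Weight ReLU Networks

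We prove Theorem 3.1. The idea is that rotating the outputs preserves $2n$-dimensional volume, whereas rectification at minimal weight would shrink it.

Write $W=W_{\rm rec}$ and $u(x)=Wz(x)+b$. Let $\operatorname{vol}(A)$ be the product of the $2n$ largest singular values of $A$. This is the operator norm of the $2n$-th exterior power of $A$, so it is submultiplicative. By the arithmetic–geometric mean inequality,
$$\operatorname{vol}(A)\le\big(\|A\|_F^2/2n\big)^n. \tag{10}$$

Call $x$ *regular* if no point $x+l\delta_0$, for integer $l\ge0$, lies on the boundary of any of the open sets $\{u_a>0\}$. These boundaries are closed and nowhere dense, so regular points are dense by Baire's theorem. Fix a regular $x$. Near $x+l\delta_0$ we have $\operatorname{ReLU}(u)=\Pi_lu$, where $\Pi_l$ is the diagonal matrix that indicates the neurons with $u_a(x+l\delta_0)>0$.

The span of the vectors $z(x')-z(x)$, for $x'$ in a ball around $x$, stabilises to a subspace $V$ as the ball shrinks. The components of $y$ and the constant function are linearly independent on every ball, so $W_{\rm out}V=\mathbb R^{2n}$. Choose $B:\mathbb R^{2n}\to V$ with $W_{\rm out}B=I$. We have $y(x+\delta_0)=Oy(x)$ for an orthogonal matrix $O$. Hence, for every $L$,
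$$W_{\rm out}(\Pi_{L-1}W)\cdots(\Pi_0W)B=O^L,$$
and so
$$\prod_{l<L}\operatorname{vol}(\Pi_lW)\ \ge\ \frac1{\operatorname{vol}(W_{\rm out})\operatorname{vol}(B)}>0. \tag{11}$$
Each factor is at most $\operatorname{vol}(W)$, so $\operatorname{vol}(W)\ge1$. By (10), $\|W\|_F^2\ge2n$.

Suppose equality holds. The top $2n$ singular values then use up the whole Frobenius norm, so $W$ has rank $2n$. Every factor in (11) is at most $1$.

Suppose that a neuron with nonzero row $W_a$ has $u_a<0$ somewhere. Then $u_a(x)<0$ at some regular $x$. By almost periodicity, $u_a(x+l\delta_0)<0$ for infinitely many $l\ge0$. Each such $l$ contributes a factor at most $(1-\|W_a\|^2/2n)^n<1$, which contradicts (11).

Neurons with zero rows are constant. Therefore $z(x+\delta_0)=Wz(x)+b'$ everywhere, for some $b'$. So $z$ lies in a translate of the range of $W$, which has dimension $2n$. The readout maps this range onto $\mathbb R^{2n}$ and is thus injective on it. It follows that $z$ is an injective affine function of $y$, and hence a code with frequency set $\Lambda$.

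Conversely, every optimal linear code is a ReLU code, and has $\|W_{\rm rec}\|_F^2=2n$ by Lemma B.1. ∎

## D Theory of Grid Modules

We first describe the trough of a single grid. We then use Theorem 2.1 along lines to bound how much power the other grids can add. The proof of the inequality $\eta\le4/3$ ends with three cases, according to the depth of the strongest grid.

### D.1 Setup

Choose signs so that no $k_j$ is a sum of two or more scales. Consider a tuning curve of mean one, with coefficient $c_{j\ell}$ at $\zeta^\ell k_j$. For $t\in\mathbb R^2$ put $F_\ell(t)=\operatorname{Re}\sum_jc_{j\ell}e^{ik_j\cdot t}$.

Kronecker's theorem states that the phase vectors $(\gamma_a\cdot x)_a$ are dense, modulo $2\pi$, among the phase vectors that obey all integer relations satisfied by the $\gamma_a$. Since the scales are untwisted, every relation among the $\zeta k_j$ and $\zeta^2k_j$ splits into one relation for each family. The phases of these two families can therefore be chosen independently, and they determine those of the third. Hence
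$$1+F_1(t_1)+F_2(t_2)+F_3(t_3)\ge0\qquad\text{whenever }t_1+t_2+t_3=0. \tag{12}$$
This condition is symmetric in the three directions.

Put $p_{j\ell}=|c_{j\ell}|^2$ and $s_j=\sum_\ell p_{j\ell}$. Number the scales so that $s=s_1$ is largest, and let $S'=\sum_{j\ge2}s_j$. We will show that
$$s+S'=4/3 \tag{13}$$
forces the tuning curve to be a grid cell. This also rules out $\eta>4/3$. Indeed, shrinking the coefficients of such a curve would give one that satisfies (13) and is bounded away from zero, whereas grid cells have zeros. We assume (13) in Sections D.3 and D.4.

### D.2 The Trough of One Grid

For phases with $\theta_1+\theta_2+\theta_3=0$, let $g(\theta)=\sum_\ell\operatorname{Re}(c_{1\ell}e^{i\theta_\ell})$. Let its minimum be $-D$, attained at $\theta^*$. Stationarity makes the three imaginary parts equal there, so we can write
$$c_{1\ell}e^{i\theta^*_\ell}=-(v_\ell+i\sigma),\qquad v_\ell=D/3+\varepsilon_\ell,\qquad\textstyle\sum_\ell\varepsilon_\ell=0.$$
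For $\alpha_1+\alpha_2+\alpha_3=0$,
$$g(\theta^*+\alpha)=\sum_\ell(-v_\ell\cos\alpha_\ell+\sigma\sin\alpha_\ell). \tag{14}$$
Define the asymmetry $\nu=\sum_\ell\varepsilon_\ell^2$ and the deficit $\Delta=\frac43D^2-s$.

**Lemma D.1.** *We have $v_\ell\le D$ for each $\ell$, and*
$$0\le\nu\le2\Delta,\qquad D^2/3-\Delta\le\sigma^2\le D^2/3.$$
*In particular $s\le\frac43D^2$. If $\Delta=0$, then $D+g$ is a grid cell.*

*Proof.* Put $a=e^{i\alpha_1}-1$ and $b=e^{-i\alpha_2}-1$. Expanding (14) gives
$$0\le2(g+D)=v_1|a|^2+v_2|b|^2+v_3|a-b|^2-2\sigma\operatorname{Im}(a\bar b).$$
Every triangle is directly similar to one inscribed in the unit circle with a chosen vertex at $1$. So $a/b$ takes every non-real value, and the Hermitian form on the right is positive semidefinite. Evaluating it at $(1,0)$, $(0,1)$ and $(1,1)$ gives $v_\ell\le D$. Its determinant gives
$$\sigma^2\le v_1v_2+v_2v_3+v_3v_1=D^2/3-\nu/2.$$
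Since $s=D^2/3+\nu+3\sigma^2$, we get $\Delta=D^2-\nu-3\sigma^2\ge\nu/2$. Then $3\sigma^2=D^2-\nu-\Delta\ge D^2-3\Delta$.

If $\Delta=0$, the three numbers $c_{1\ell}e^{i\theta_\ell^*}$ all equal $\frac23De^{2\pi i/3}$ or all equal its conjugate. So the $c_{1\ell}$ have modulus $\frac23D$ and their arguments sum to a multiple of $2\pi$. This describes a grid cell. ∎

### D.3 Restricting to Lines

Define
$$R_3=\sum_{j\ge2}(p_{j1}+p_{j2}),\qquad V_3=4\sum_{j\ge2}p_{j1}p_{j2},\qquad H_3=R_3+V_3/R_3,$$
and likewise for $\ell=1,2$ by permuting directions. Fractions $0/0$ are read as $0$. Note that $\sum_\ell R_\ell=2S'$.

**Lemma D.2.** *We have $H_\ell\le2R_\ell$ and $\sum_\ell H_\ell\le8/3$.*

*Proof.* The first claim follows from $V_3\le\sum_{j\ge2}(p_{j1}+p_{j2})^2\le R_3^2$. For the second, assume $S'>0$ and let $Q_\ell=\sum_{j\ge2}p_{j\ell}$. We use $4/(Q_1+Q_2)\le1/Q_1+1/Q_2$ for positive $Q_1,Q_2$, then $s_j\le s$, then Cauchy–Schwarz:
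$$\sum_\ell\frac{V_\ell}{R_\ell}\le\sum_\ell\sum_{j\ge2}\frac{p_{j\ell}(s_j-p_{j\ell})}{Q_\ell}\le s\sum_\ell\Big(1-\sum_{j\ge2}\frac{p_{j\ell}^2}{s_jQ_\ell}\Big)\le s\sum_\ell\Big(1-\frac{Q_\ell}{S'}\Big)=2s.$$
Hence $\sum_\ell H_\ell\le2S'+2s=8/3$. ∎

**Lemma D.3.** *Fix a direction $\ell$ and phases $\theta$ summing to zero. Put*
$$w=-g(\theta),\qquad A=-\sum_{\ell'\ne\ell}\operatorname{Re}(c_{1\ell'}e^{i\theta_{\ell'}}).$$
*If $A\ge0$, then $w\le1$ and*
$$R_\ell\le(1-w)\Big(A+\sqrt{A^2+H_\ell}\Big). \tag{15}$$

*Proof.* Take $\ell=3$. In (12), fix $t_3=u$ and put $t_1=t$ and $t_2=-t-u$. As a function of $t$, the left side has mean $1+F_3(u)$ and coefficient $c_{j1}+\bar c_{j2}e^{ik_j\cdot u}$ at $k_j$. Theorem 2.1 gives
$$1+F_3(u)\ \ge\ \Big(\sum_j\big|c_{j1}+\bar c_{j2}e^{ik_j\cdot u}\big|^2\Big)^{1/2}. \tag{16}$$

Let $\mathbb E$ be the mean over the parallel lines $k_1\cdot u\in\theta_3+2\pi\mathbb Z$. On these lines $e^{i\gamma\cdot u}$ is constant if $\gamma\in\mathbb Zk_1$, and has mean zero otherwise. Since the scales are sum-tone-free, neither $k_j$ nor $k_j-k_{j'}$ lies in $\mathbb Zk_1$ for distinct $j,j'\ge2$. In particular $\mathbb EF_3=A-w$.

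The $j=1$ term in the sum in (16) is at least $A^2$ on these lines. The other terms add up to
$$X(u)=R_3+2\operatorname{Re}\sum_{j\ge2}\bar c_{j1}\bar c_{j2}e^{ik_j\cdot u}\ \ge0,$$
so $\mathbb EX=R_3$. Each class modulo $\mathbb Zk_1$ contains at most one $k_j$ and at most one $-k_{j'}$ with $j,j'\ge2$. Grouping terms by class and using $|a+b|^2\le2|a|^2+2|b|^2$ gives $\operatorname{Var}X\le V_3$. Thus $\mathbb EX^2\le R_3H_3$.

Averaging (16) gives $1-w\ge\mathbb E[\sqrt{A^2+X}-A]\ge0$. This settles the case $R_3=0$. Otherwise, apply Jensen's inequality to the convex decreasing function $r\mapsto1/(A+\sqrt{A^2+r})$, under the probability weight $X/R_3$:
$$1-w\ \ge\ \mathbb E\,\frac X{A+\sqrt{A^2+X}}\ \ge\ \frac{R_3}{A+\sqrt{A^2+H_3}}.\qquad∎$$

At the trough $\theta^*$ we have $w=D$ and $A=2D/3-\varepsilon_\ell\ge0$. In particular, $D\le1$.

### D.4 The Three Cases

**Case 1: one grid dominates, $D>5/7$.** Put $h=1-D$ and apply (15) at the trough, with $H_\ell\le2R_\ell$. Solving for $R_\ell$ gives
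$$R_\ell\le2h(2D/3-\varepsilon_\ell)+2h^2.$$
Summing over $\ell$ gives $S'\le2hD+3h^2$. Therefore
$$\tfrac43=s+S'\le\tfrac43D^2-\Delta+2hD+3h^2=\tfrac43-\Delta-\tfrac13h(7D-5).$$
So $h=\Delta=0$, and then $S'=0$. By Lemma D.1 the tuning curve is a grid cell.

**Case 2: all grids are weak, $D<0.45$.** We show that this cannot occur. By (5) and the separating hyperplane theorem, the closed convex hull of the points $(e^{ik_j\cdot t})_j$ contains the unit ball of $\mathbb C^M$. The expression
$$1+\operatorname{Re}\sum_j\big(c_{j1}\xi_j+c_{j2}\xi'_j+c_{j3}\overline{\xi_j\xi'_j}\big) \tag{17}$$
is real-affine in each of $\xi$ and $\xi'$ separately. So (12) implies that it is nonnegative whenever $\|\xi\|,\|\xi'\|\le1$.

Let $S_\ell=\sum_jp_{j\ell}$, ordered so that $S_1\ge S_2\ge S_3$. Taking $\xi'=0$ shows that $S_1\le1$. By (13), $S_1\ge4/9$ and $S_2\ge(4/3-S_1)/2$. The resulting lower bounds on $\sqrt{S_1}+\sqrt{S_2}$ and on $S_1S_2$ are concave in $S_1$. Checking the endpoints $4/9$ and $1$ gives
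$$\sqrt{S_1}+\sqrt{S_2}\ge4/3,\qquad S_1S_2\ge1/6.$$
By the arithmetic–geometric mean inequality and Lemma D.1,
$$\sum_j|c_{j1}c_{j2}c_{j3}|\le\sum_j(s_j/3)^{3/2}\le\tfrac49\sqrt{s/3}\le\tfrac8{27}D.$$
Now put $\xi_j=-\bar c_{j1}/\sqrt{S_1}$ and $\xi_j'=-\bar c_{j2}/\sqrt{S_2}$ in (17). This gives $0\le1-\frac43+\frac{8\sqrt6}{27}D$. So $D\ge9/(8\sqrt6)>0.45$, a contradiction.

**Case 3: the intermediate range, $0.45\le D\le5/7$.** We show that this cannot occur either. Since $2\sqrt r\le1+r$, inequality (15) implies
$$2R_\ell\le(1-w)\big((1+A)^2+H_\ell\big). \tag{18}$$

We first apply this at the trough, to show that the strongest grid is nearly symmetric. Summing over $\ell$ and using Lemma D.2,
$$4S'\le(1-D)\big(\tfrac{17}3+4D+\tfrac43D^2+\nu\big).$$
Substituting $S'=\frac43(1-D^2)+\Delta$ and $\nu\le2\Delta$ gives
$$\Delta\le\frac{(1-D)(2D-1)^2}{6(1+D)}\le\frac{D^2}{40}.$$
The last step uses $(1-D)/(1+D)<0.38$ and $|2-1/D|\le0.6$ in this range. Since $\sum_\ell\varepsilon_\ell=0$, we have $\varepsilon_\ell^2\le2\nu/3$. Lemma D.1 now gives
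$$\nu\le D^2/20,\qquad|\varepsilon_\ell|\le0.183D,\qquad0.555D\le|\sigma|\le0.578D. \tag{19}$$

We next step slightly off the trough. Let $\varphi=\arcsin(1/5)$, so that $0.979<\cos\varphi<0.98$ and $\cos2\varphi=0.92$. For direction $\ell$, use the point $\theta^*+\alpha$, where $\alpha_\ell=-2\varphi\operatorname{sgn}\sigma$ and the other two entries equal $\varphi\operatorname{sgn}\sigma$. By (14), the values of $A$ and $w$ at this point are
$$A_\ell=(2D/3-\varepsilon_\ell)\cos\varphi-2|\sigma|\sin\varphi,$$
$$w_\ell=\tfrac13D(2\cos\varphi+\cos2\varphi)-\varepsilon_\ell(\cos\varphi-\cos2\varphi)-|\sigma|(2\sin\varphi-\sin2\varphi).$$
By (19), each $A_\ell$ is positive, and
$$w_\ell\ge(0.959-0.183\cdot0.06-0.578\cdot0.009)D\ge0.94D.$$
The average of the $A_\ell$ is at most $(\frac23\cdot0.98-0.4\cdot0.555)D\le0.432D$. Their squared deviations from this average sum to at most $\nu$. Therefore
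$$\sum_\ell(1+A_\ell)^2\le3(1+0.432D)^2+D^2/20\le3+2.6D+0.62D^2.$$
Summing (18) over the three directions now gives
$$\tfrac{16}3(1-D^2)\le4S'\le(1-0.94D)\big(\tfrac{17}3+2.6D+0.62D^2\big).$$
The leftmost expression minus the rightmost is at least
$$-\tfrac13+2.726D-3.51D^2+0.582D^3.$$
This cubic is concave on $[0,1]$. It exceeds $0.23$ at $D=0.45$ and $0.03$ at $D=5/7$. So it is positive throughout the range, a contradiction.

### D.5 From Single Neurons to Modules

*Proof of Theorem 4.1.* The three cases show that $\eta\le4/3$, with equality only for grid cells. Grid cells attain this value by (4). So every family has $\mu\ge\frac34\sum_kP_k$, with equality iff all its members are grid cells. Hence
$$J\ \ge\ J_{\rm grid}:=\sum_k\min_{P>0}\Big(\tfrac54P+\frac{4\lambda_R\beta_k^2}P\Big).$$
The minimising powers are equal within each scale, because the gains are. A family with one suitably scaled grid cell per scale therefore attains $J_{\rm grid}$. By Lemma B.1, every nonzero neuron of an optimal code is a grid cell. The readout forces every scale to appear. ∎

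*Proof of Theorem 4.2.* By Lemma D.1, a family in which no neuron combines scales has $J\ge J_{\rm grid}$.

Suppose a tuning curve combines scales and has $\eta\ge4/3$. Take equal small multiples of it and of its two rotations by $\pm120^\circ$. Their total power is equal within each scale. We can therefore add grid cells to reach the powers that attain $J_{\rm grid}$. This family has $J\le J_{\rm grid}$, strictly if $\eta>4/3$. By Lemma B.1, some optimal code combines scales, and in the strict case all do.

For a triad of scales, (4) supplies such a curve with $\eta=4/3$.

Now suppose $k_j\in\mathbb Z[\zeta]k_{j'}$. By (4), the untranslated grid cell of scale $j'$ vanishes at just two points $\pm x_0$ modulo its period lattice, and $3x_0$ lies in that lattice. The wave $\cos(k_j\cdot x)$ is periodic under the same lattice. It takes the same nonzero value, $1$ or $-1/2$, at both points. Adding a small multiple of this wave with the appropriate sign makes the tuning curve strictly positive. Its mean is unchanged and its power has increased, so $\eta>4/3$. ∎
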